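# THE BFGS METHOD WITH THE ARMIJO LINE SEARCH MAY FAIL FOR STRICTLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** It is shown that the BFGS method with the standard Armijo line search need not be globally convergent for convex problems. For any values of the two line search parameters and any $n\ge17$, we construct a twice continuously differentiable, strictly convex function on $R^n$, with bounded Hessian and bounded level sets, and a starting point from which the iterates converge to a nonstationary point. Thus the Wolfe conditions in Powell's convergence theorem cannot be replaced by backtracking, and uniform convexity in the theorem of Byrd and Nocedal cannot be weakened to strict convexity. The Hessian of the example is not Lipschitz continuous.

**Keywords:** unconstrained optimization, BFGS method, Armijo line search, convex, global convergence, counterexample.

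## 1 INTRODUCTION

Let $f$ be a differentiable function with gradient $g$. For the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

the BFGS method starts from a point $x_1$ and a positive definite matrix $H_1$, and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{1.2}$$

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}, \tag{1.3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given $\delta,\lambda\in(0,1)$, the Armijo line search [1] takes for $\alpha_k$ the largest of the numbers $1,\lambda,\lambda^2,\dots$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{1.4}$$

The Wolfe line search accepts any steplength that satisfies (1.4) and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad \delta<\sigma<1. \tag{1.5}$$

If $f$ is strictly convex, then $y_k^Ts_k>0$ for every positive steplength. In this case (1.5) is not needed to keep $H_k$ positive definite, and one may ask whether it is needed for convergence. We study this question under the following assumption.

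**Assumption 1.1** *(1) $f$ is strictly convex and its level sets are bounded. (2) $f$ is twice continuously differentiable and its Hessian is bounded on $R^n$.*

Powell [13] proved that the BFGS method with the Wolfe line search is globally convergent for twice continuously differentiable convex functions with bounded level sets. A rate of convergence has recently been given in [8]. For uniformly convex functions, Werner [15] treated other line searches, and Byrd and Nocedal [3] proved convergence with backtracking. Li and Fukushima [9] obtained convergence with the Armijo line search for general functions by skipping some of the updates.

Dai and Yuan [7] met the same question for their conjugate gradient method, which also gives descent directions for strictly convex functions whatever the positive steplengths are. They proved its convergence with the Armijo line search for uniformly convex functions, and pointed out the parallel with the BFGS method. By the later work of Dai [4], strict convexity suffices for the conjugate gradient method (see §3).

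In this paper we show that strict convexity does not suffice for the BFGS method. If $n\ge17$, the method with the Armijo line search can converge to a nonstationary point of a function satisfying Assumption 1.1 (see Theorem 2.1). The earlier counterexamples for the BFGS method that we know use nonconvex functions [5; 6; 11] or nondifferentiable functions [16]. The smooth convex example in [10] concerns the DFP method.

As in [5; 11; 12], we choose the iterates and gradients first and the function afterwards. We normalize the search direction by $|g_k^Td_k|$, as in [7], and split off from $H_k$ its rank-one part along this direction. The corresponding splitting of $H_k^{-1}$ is used in [16]. Our iterates go through cycles of increasing length. In each cycle, many short zigzag steps make the method overestimate the curvature in a direction close to the gradient. Three further steps use this error to enlarge $H_k$ in another direction, which makes the later zigzags possible. The last section contains some remarks on the scope of the example.

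## 2 MAIN RESULTS

**Theorem 2.1** *Let $\delta,\lambda\in(0,1)$ and $n\ge17$. There exist a function $f$ satisfying Assumption 1.1 and a point $x_1$ such that the method (1.2)–(1.3), with $H_1=I$ and the Armijo line search, generates an infinite sequence converging to a point $\bar x$ with $g(\bar x)\ne0$.*

The method is invariant under linear changes of variables, so we may use any positive definite $H_1$. We may also take $n=17$, since further variables $x'$ can be started at zero and given the term $\frac12\|x'\|^2$.

Until the function is constructed, an iterate is a triple $X=(x,g,f)$ together with a matrix $H$. The subscript $+$ refers to the next iterate. Define

$$w=g^THg,\qquad p=-Hg/w,\qquad \hat H=H-wpp^T, \tag{2.1}$$

so that $g^Tp=-1$ and $\hat Hg=0$. A step has the form $s=ap$ with $a=\alpha w$. We call it *admissible* if $a/w\in\{1,\lambda,\lambda^2,\dots\}$. For $0<b\le w$, let $[b]$ be the largest admissible value of $a$ not exceeding $b$. Then $\lambda b<[b]\le b$.

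Let $P$ be a $16\times17$ matrix with rows $P_0,\dots,P_{15}$, and put

$$\pi=Pp,\qquad G=P\hat HP^T,\qquad M=\begin{pmatrix}P\\ g^T\end{pmatrix}. \tag{2.2}$$

**Lemma 2.2** *Suppose that $M$ is nonsingular. Let $a>0$, $u>0$, $l=1-u$ and $r\in R^{16}$, and take*

$$s=ap,\qquad y=u\,[P^Tr+(r^T\pi-1)g],\qquad g_+=g+y\ne0. \tag{2.3}$$

*Then $y^Ts=au>0$, $y^Tp_+=al/w_+$, and*

$$w_+=r^TGr+\frac{al^2}{u},\qquad \pi_+=\pi+\frac{al\pi-Gr}{w_+}, \tag{2.4}$$

$$G_+=G+au\,\pi\pi^T-w_+(\pi_+-\pi)(\pi_+-\pi)^T. \tag{2.5}$$

*If $r^T\pi=1$, then also*

$$\det G_+=\frac{a}{uw_+}\det G. \tag{2.6}$$

**Proof.** By (2.3), $y^Tp=u$ and $g_+^Tp=-l$. Put $v=\hat Hy/u=\hat HP^Tr$ and $h=r^TGr$. Since $I-py^T/u$ annihilates $p$, (1.3) becomes

$$H_+=\hat H-pv^T-vp^T+(h+a/u)pp^T.$$

Hence $H_+g_+=v-(h+al/u)p$. This gives $w_+=h+al^2/u$ and $w_+(p_+-p)=alp-v$. Eliminating $v$ from $H_+$ and subtracting $w_+p_+p_+^T$, we obtain

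$$\hat H_+=\hat H+au\,pp^T-w_+(p_+-p)(p_+-p)^T.$$

So (2.4) and (2.5) hold. The equation $H_+y=s$ gives $y^Tp_+=al/w_+$.

Finally, $\det(MHM^T)=w\det G$, and the determinant formula for the BFGS update reads $\det H_+=(a/(uw))\det H$. If $r^T\pi=1$, then $y^T$ is a combination of the rows of $P$, so $\det M_+=\det M$. This proves (2.6). □

The matrix $P$ is only a device for describing the iteration, and we may change it at any time. Replacing $P$ by $AP$ replaces $\pi$ and $G$ by $A\pi$ and $AGA^T$. Adding $\omega g^T$ to a row lowers the corresponding entry of $\pi$ by $\omega$ and does not change $G$. If $G$ is block diagonal and $\pi$ and $r$ vanish outside one block, then (2.4)–(2.5) affect only that block, and we display only that block.

Fix $\delta_1$ with $\delta<\delta_1<\min\{1,\delta/\lambda\}$. At every step we assign the function value

$$f_+=f-a+(1-\delta_1)\,a\min\{1,u\}. \tag{2.7}$$

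For two triples $U$ and $V$, define

$$D(U,V)=f_U-f_V-g_V^T(x_U-x_V),\qquad \underline D(U,V)=\min\{D(U,V),D(V,U)\}.$$

For any third triple $X$,

$$D(U,V)=D(U,X)+D(X,V)+(g_X-g_V)^T(x_U-x_X). \tag{2.8}$$

From (2.7) we have

$$D(X_+,X)=(1-\delta_1)a\min\{1,u\},\qquad D(X,X_+)=au-D(X_+,X)\ge\delta_1au. \tag{2.9}$$

For $i<k$, repeated use of (2.8) gives

$$\begin{aligned}
D(X_k,X_i)&=\sum_{i\le m<k}D(X_{m+1},X_m)+\sum_{i\le m<m'<k}y_m^Ts_{m'},\\
D(X_i,X_k)&=\sum_{i\le m<k}D(X_m,X_{m+1})+\sum_{i\le m<m'<k}y_{m'}^Ts_m.
\end{aligned} \tag{2.10}$$

The next three lemmas describe one cycle. In them $N$ is a sufficiently large integer and

$$\kappa=N^{-0.005}.$$

The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\delta$, $\delta_1$ and $\lambda$. Terms $o(1)$ tend to zero uniformly as $N\to\infty$. When $G$ is diagonal, its diagonal entries are denoted by $T_0,\dots,T_{15}$. Each cycle starts with $\|M-I\|\le1/4$ and changes $M$ by $O(\kappa)$, apart from temporary changes of rows within the proofs. Hence $\|v\|\asymp\|Mv\|$ for all $v$.

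**Lemma 2.3** *Suppose that $\|M-I\|\le1/4$, $G$ is diagonal, and*

$$\pi=0,\qquad w\le N^{-0.9},\qquad \lambda/40\le T_0\le1,\qquad T_z\ge N^{2.1} \tag{2.11}$$

*for some index $z\ge1$. Then there are $N$ admissible steps $X_0\to\dots\to X_N$ with the following properties, where $A_{ik}=a_i+\dots+a_{k-1}$.*

*(i) The first step has $\alpha=1$. The others have a common value $a_k=a$ and satisfy $P_zs_k=\pm\sqrt a$. For all $k$, $P_z(x_k-x_0)\in\{0,\sqrt a\}$.*

*(ii) $A_{0N}=O(\kappa^4)$, $\|x_k-x_0\|=O(\kappa^2)$, $g_0^Ts_k=O(a_k)$, and $P_is_k=0$ for $i\ne0,z$. The vector $g_k$ is the sum of $(1+O(A_{0k}))g_0$ and a combination of $P_0^T$ and $P_z^T$.*

*(iii) For $i<k$, $\|g_k-g_i\|=O(A_{ik})$ and $\underline D(X_i,X_k)\ge cA_{ik}^2$.*

*(iv) At $X_N$, after a change of $O(\kappa)$ in $P_0$, the matrix $G$ is diagonal and*

$$w=1,\qquad \pi=Q_0e_0,\qquad Q_0=\frac{1+o(1)}{4\kappa},\qquad T_0=\frac{16+o(1)}{N}\,Q_0^2.$$

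*The entry $T_z$ has changed by a factor $1+o(1)$, and the other entries are unchanged.*

**Proof.** Let $a$ be the power of $\lambda$ in $(\lambda N^{-1.02},N^{-1.02}]$. Put $a_0=w$ and $a_k=a$ for $1\le k<N$. We temporarily replace the rows $P_0,P_z$ by $\kappa P_0,\sqrt aP_z$. Their block of $G$ is then $\mathrm{diag}(\gamma_0,\Theta)$, with $\gamma_0\asymp\kappa^2$ and $\Theta\ge\lambda N^{1.08}$. Define

$$\gamma_k=\frac1{k+1/\gamma_0},\qquad \phi_0=0,\qquad \phi_{k+1}=\phi_k\pm\sqrt{\gamma_k\gamma_{k+1}},$$

where the plus sign is taken exactly when $\phi_k<1/4$. Since $\sum_{k<N}\gamma_{k+1}\asymp\ln N$, we have

$$0\le\phi_k\le\tfrac14+o(1),\qquad \phi_N=\tfrac14+o(1),\qquad (\phi_{k+1}-\phi_k)^2=\gamma_k-\gamma_{k+1}.$$

Put $\psi_0=\psi_N=0$ and $\psi_k=(-1)^{k-1}$ for $0<k<N$. We show by induction that the steps can be chosen so that

$$\pi_{k+1}=(\phi_{k+1},\psi_{k+1})^T,\qquad w_{k+1}=1,\qquad a_k/2<u_k<2a_k. \tag{2.12}$$

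Suppose that this has been done for the steps before step $k$. We sum (2.5) over these steps. As $\pi_0=0$, the terms $a_iu_i\pi_i\pi_i^T$ add up to $O(Na^2)=o(1/N)$. Since $\gamma_k\ge1/(2N)$, it follows that

$$G_k=\begin{pmatrix}\gamma_k(1+o(1))&O(\ln N)\\ O(\ln N)&\Theta(1+o(1))\end{pmatrix},\qquad
G_k^{-1}=\begin{pmatrix}(1+o(1))/\gamma_k&o(1)\\ o(1)&o(1)\end{pmatrix}. \tag{2.13}$$

For $u\in(0,1)$, with $\pi_{k+1}$ as in (2.12), let

$$r(u)=G_k^{-1}\big(a_k(1-u)\pi_k-(\pi_{k+1}-\pi_k)\big).$$

The vector multiplying $G_k^{-1}$ has first entry at most $\gamma_k(1+o(1))$ in modulus and second entry $O(1)$. Thus the first entry of $r(u)$ is at most $1+o(1)$ in modulus, its second entry is $o(1)$, and $r(u)^TG_kr(u)=o(1)$. By continuity, the equation

$$r(u)^TG_kr(u)+a_k(1-u)^2/u=1$$

has a root $u_k\in(a_k/2,2a_k)$. With $r_k=r(u_k)$, (2.4) gives (2.12). The steps are admissible and (i) holds.

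The bounds on $r_k$ show that, for all $i$ and $k$,

$$r_k^T\pi_i=O(1),\qquad |r_k^T(\pi_i-\pi_k)|\le\tfrac14+o(1).$$

Since $A_{0N}=O(\kappa^4)$, (2.3) gives $\|y_k\|=O(a_k)$ and the stated form of $g_k$. It also gives

$$g_{k+1}^Tp_i-g_k^Tp_i=y_k^Tp_i=u_k\big[r_k^T\pi_i+(r_k^T\pi_k-1)g_k^Tp_i\big].$$

Starting from $g_i^Tp_i=-1$ and using this recursion in both directions, we find that $g_k^Tp_i=-1+o(1)$ for all $k$. Therefore

$$y_k^Ts_i=a_iu_k\big[1+r_k^T(\pi_i-\pi_k)+o(1)\big]\ge a_ia_k/4 .$$

Together with (2.9) and (2.10), this proves (iii). In terms of the original rows, $P_0(x_k-x_0)=O(\kappa^3)$, $P_z(x_k-x_0)=O(\sqrt a)$ and $g_0^T(x_k-x_0)=O(\kappa^4)$. The other rows annihilate all the steps, so (ii) holds.

At $X_N$ we diagonalize the block (2.13) by subtracting a multiple $O(\Theta^{-1}\ln N)$ of $\sqrt aP_z$ from $\kappa P_0$. This does not change $\pi_N$, because $\psi_N=0$. Undoing the scaling gives (iv). □

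The next step is called the *transfer step*. In the following two lemmas, 1 and 2 stand for any two distinct indices other than $0$ and $z$.

**Lemma 2.4** *At the end of Lemma 2.3, suppose that $T_1\ge N^t$, where $-0.1\le t\le2$, and put $h=N^{-1-t}T_1$. There is an admissible step with $u=1$, $a\asymp\kappa^2$ and $\|s\|+\|y\|=O(\kappa)$ such that, after a change of $O(\kappa)$ in $P_0$, the matrix $G$ is diagonal and*

$$w\asymp h,\quad \lambda/20\le T_0\le1,\quad \pi=Qe_1,\quad T_1=bQ^2,\quad Q\asymp N^{(1+t)/2},\quad b\asymp1/N. \tag{2.14}$$

*The other entries of $G$ are unchanged.*

**Proof.** Temporarily divide $P_0$ by $Q_0$ and $P_1$ by $N^{(1+t)/2}$. Then $\pi=(1,0)^T$ and $G=\mathrm{diag}(h_0,h)$, where $h_0=(16+o(1))/N$ and $h\ge1/N$. Take $a=[\kappa^2]$, $u=1$ and $r=(1,-1)^T$. With $\zeta=h/(h_0+h)\asymp1$, Lemma 2.2 gives

$$w_+=h_0+h,\qquad \pi_+=\zeta\begin{pmatrix}1\\1\end{pmatrix},\qquad G_+=\begin{pmatrix}a&0\\0&0\end{pmatrix}+\zeta h_0\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

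Subtracting the second scaled row from the first, we get $\pi_+=(0,\zeta)^T$ and $G_+=\mathrm{diag}(a,\zeta h_0)$. When the scaling is undone, $T_0=aQ_0^2$, $Q=\zeta N^{(1+t)/2}$ and $b=h_0/\zeta$. The change in $P_0$ is $O(Q_0N^{-0.45})$. Moreover $\|s\|=O(aQ_0)$ and $\|y\|=O(Q_0^{-1}+N^{-0.45})$. All three quantities are $O(\kappa)$. □

The last two steps of a cycle raise $T_1$ to order $N^{t+0.11}$.

**Lemma 2.5** *At the end of Lemma 2.4, suppose that one of the following holds:*

*(A) $-0.1\le t\le0.7$ and $h\le N^{-0.89}$. In this case put $J=\{1\}$.*

*(B) $0.8\le t\le2$ and $T_2\ge N^t$. In this case put $J=\{1,2\}$.*

*Then there are a positive number $\epsilon\le N^{-0.89}$ and two admissible steps $Y_1\to Y_2\to Y_3$ with the following properties, where $g_*$ is the gradient of $Y_3$.*

*(i) Each step has $\alpha=1$ or $u\ge1-o(1)$. Each satisfies $\|s\|=O(\kappa^2)$, $\|y\|^2=O(\epsilon)$, $g_*^Ts=O(\epsilon)$, and $P_is=0$ for $i\notin J$.*

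*(ii) $\underline D(Y_1,Y_2)\ge c\|y_1\|^2>0$, and $\underline D(Y_i,Y_3)\ge c\epsilon$ for $i=1,2$.*

*(iii) At $Y_3$, after a change of $O(\kappa)$ in $P_2$ in case (B), the matrix $G$ is diagonal, $\pi=0$, $w\asymp1/N$ and $T_1\asymp N^{t+0.11}$. In case (B), $T_2\asymp1$. The other entries are unchanged.*

*(iv) If the final rows satisfy $P_iv=0$ for $i\in J$, then $|y^Tv|\le C\kappa\sqrt\epsilon\,|g_*^Tv|$ for both steps.*

**Proof.** Quantities at $Y_2$ and $Y_3$ carry one and two primes, respectively.

*Case (A).* Put $\epsilon=N^{-0.89}$ and use the row $P_1/Q$, so that $\pi=1$ and $G=b$. Take first $a_1=u_1=w=O(\epsilon)$ and $r=1$. By (2.4) and (2.6),

$$w'=1+o(1),\qquad \pi'=1+o(1),\qquad G'=b/w'.$$

Take next $a_2=[\epsilon]$, $u_2=1$ and $r=1/\pi'$. Then $w''=G'/\pi'^2$, $\pi''=0$ and $G''=a_2\pi'^2$, which proves (iii).

Both steps have length $O(\epsilon Q)=O(N^{-0.04})$. The vectors $y_1$ and $y_2$ are positive multiples of $P_1^T$, with norms $O(w/Q)$ and $O(1/Q)$, and $Q^{-2}=O(N^{-0.9})$. All four products $y_i^Ts_k$ are positive and $O(\epsilon)$. These facts and (2.9)–(2.10) give (i), (ii) and (iv).

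*Case (B).* Put

$$\xi=\max\{1,(1+t)/2\}+0.01,\qquad \epsilon=N^{-\xi},\qquad u=N^{\xi-0.89},\qquad l=1-u.$$

For $0.8\le t\le2$ we have

$$1.01\le\xi\le1.51,\qquad t+1.78-2.5\xi\ge0.005,\qquad 1.5\xi-0.89-(1+t)/2\le-0.125.$$

Hence

$$\epsilon Q=O(\kappa^2),\qquad \epsilon T_2/u^2\ge\sqrt\epsilon/\kappa,\qquad u/Q=O(\kappa\sqrt\epsilon). \tag{2.15}$$

We temporarily replace $P_1,P_2$ by

$$R=P_1/Q,\qquad S=lR-\sqrt\epsilon\,P_2.$$

Both rows have norm $O(\sqrt\epsilon)$. Now $\pi=(1,l)^T$ and $G=b\pi\pi^T+\mathrm{diag}(0,\epsilon T_2)$.

For the first step take $a_1=[\epsilon]$, the above $u$, and $r=(1,-1)^T/u$. Then $r^T\pi=1$ and $y_1^T=R-S$. Write $\nu=a_1u\asymp N^{-0.89}$. Lemma 2.2 gives

$$w'=b+\frac{\epsilon T_2}{u^2}+\frac{a_1l^2}{u},\qquad a_1l\pi-Gr=\begin{pmatrix}a_1l-b\\ uw'-b\end{pmatrix},$$

and therefore

$$\pi'=\begin{pmatrix}\chi\\1-\beta\end{pmatrix},\qquad G'=\begin{pmatrix}\Gamma&b\chi\\ b\chi&b(1-\beta)\end{pmatrix}, \tag{2.16}$$

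where

$$\beta=\frac b{w'},\qquad \chi=1+\frac{a_1l-b}{w'},\qquad \Gamma=b+\nu-\frac{(a_1l-b)^2}{w'}.$$

By (2.15), $w'\ge\sqrt\epsilon/\kappa\ge N^{-0.75}$. Thus $\epsilon=o(b)$, $b=o(\nu)$ and $\nu=o(w')$. It follows that $\beta=o(1)$, $\chi=1+o(1)$ and $\Gamma=\nu(1+o(1))$.

For the second step take $a_2=[\epsilon]$ and, with $\vartheta\in[0,\beta/\chi]$ to be chosen,

$$l_2=\beta-\vartheta\chi,\qquad u_2=1-l_2,\qquad r=(\vartheta,1)^T/u_2.$$

Then $r^T\pi'=1$ and $y_2^T=\vartheta R+S$. From (2.4) and (2.16),

$$w''=\frac{\vartheta^2\Gamma+\vartheta b\chi+bu_2}{u_2^2}+\frac{a_2l_2^2}{u_2}=b(1+o(1)),$$

and the first entry of $\pi''$ equals

$$\frac{\chi}{u_2^2w''}\left[a_2l_2u_2-\vartheta\Big(\frac{(1-\beta)\Gamma}{\chi}-b\chi\Big)\right].$$

This is positive at $\vartheta=0$ and negative at $\vartheta=\beta/\chi$. We choose $\vartheta$ so that it vanishes. Then $\pi''=(0,\omega)^T$, where

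$$\omega=y_2^Tp''=a_2l_2/w''=O(\epsilon/w')=O(\kappa\sqrt\epsilon). \tag{2.17}$$

By (2.5), $G''=G'+O(b)$. By (2.6) and (2.16), $\det G''=\nu a_2(1+o(1))$. Let $\eta=O(b/\nu)$ be the ratio of the off-diagonal entry of $G''$ to its first diagonal entry. As final rows we take $P_1$ and

$$P_2^{\rm new}=-(S-\eta R+\omega g_*^T)/\sqrt\epsilon .$$

Then $\pi=0$, $G$ is diagonal, $T_1=\nu Q^2(1+o(1))$ and $T_2=(a_2/\epsilon)(1+o(1))$. By (2.15) and (2.17), $P_2^{\rm new}-P_2=O(\kappa)$. This proves (iii). If $P_1v=P_2^{\rm new}v=0$, then $Rv=0$ and $Sv=-\omega g_*^Tv$, which proves (iv).

Both steps satisfy $P_1s=O(\epsilon Q)$ and $P_2s=O(u\sqrt\epsilon)$, so their lengths are $O(\kappa^2)$ by (2.15). Further,

$$y_1^Ts_2=a_2a_1l/w'=o(\epsilon),\qquad y_2^Ts_1=a_1(\vartheta+l),\qquad g_*^Ts_1=a_1\vartheta,\qquad g_*^Ts_2=-a_2l_2.$$

Thus (i) holds. For consecutive triples, (ii) follows from (2.9). For the remaining pair, (2.9) and (2.10) give

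$$D(Y_3,Y_1)=(1-\delta_1)(a_1+a_2u_2)+o(\epsilon),\qquad D(Y_1,Y_3)=(\delta_1+\vartheta)a_1+\delta_1a_2u_2.$$

This completes the proof. □

To pass from triples to a function we use the following theorem, proved for finite families in [14] and for arbitrary families in [2]. If

$$D(U,V)\ge\|g_U-g_V\|^2/(2L) \tag{2.18}$$

for all $U,V$ in a family of triples, then some convex function with $L$-Lipschitz gradient has these values and gradients. We need a small variant.

**Lemma 2.6** *Suppose that a family satisfies (2.18), and that $D(U,V)\ge m\|x_U-x_V\|^2$ for some $m>0$ and all $U,V$. Then it is interpolated by a uniformly convex function with $7L$-Lipschitz gradient.*

**Proof.** We may assume that $m\le L$. Subtract the values and gradients of $\frac m2\|x\|^2$ from the data. Each $D(U,V)$ is at most halved. The squared difference of the new gradients is at most

$$2\|g_U-g_V\|^2+2m^2\|x_U-x_V\|^2\le6L\,D(U,V).$$

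So the new data satisfy (2.18) with $6L$ in place of $L$. Interpolate them and add the quadratic again. □

Conversely, triples taken from a uniformly convex function with $L$-Lipschitz gradient satisfy both hypotheses of Lemma 2.6.

**Proof of Theorem 2.1.** The proof has five parts.

*1. The infinite sequence.* Let $N_1$ be large, $N_{j+1}=\lceil N_j\ln N_j\rceil$ and $\kappa_j=N_j^{-0.005}$. From now on, $o(1)$ refers to $N_1\to\infty$ and is uniform in $j$. In particular $\kappa_{j+1}=o(\kappa_j)$ and $\kappa_j^2=o(\kappa_{j+1})$.

Cycle $j$ consists of the steps of Lemmas 2.3–2.5 with $N=N_j$. It is carried out in units in which $x$ and $f$ are divided by $2^j$. Passing from one cycle to the next therefore halves $H$, $G$ and $w$. It does not affect $g$, $p$, the steplengths $\alpha$, or the validity of (1.2)–(1.4).

In the units of the first cycle, we start with $M=I$ and a diagonal $H$ such that

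$$T_0=\dots=T_{14}=1,\qquad T_{15}=N_1^3,\qquad w=1/N_1.$$

Since $\sum_j\kappa_j=o(1)$, the bound $\|M-I\|\le1/4$ persists. By Lemmas 2.4 and 2.5, every cycle starts with $G$ diagonal and with the first three conditions of (2.11). It remains to choose the indices and the values of $t$ so that the other hypotheses hold.

Say that an index $i\ge1$ has *level* $t$ in cycle $j$ if $T_i\ge N_j^t$ at the start of the cycle. All these indices always have level $-0.1$, because $(N_{j+1}/N_j)^{0.1}$ is large and Lemma 2.5 leaves its indices with $T_i\ge c$. Say that $i$ has been *raised to* $t$ if $T_i\ge cN_j^{t+0.01}$ for the current $j$. Thus Lemma 2.5 raises its index 1 to $t+0.1$. For fixed $k$ we have $N_{j+k}=N_j^{1+o(1)}$. Hence an index raised to $t$ keeps level $t$ for the next $10^6$ cycles, as long as it is not used in $J$. This remains true when it serves as $z$.

Suppose that $z$ has just been raised to $2.1$, or was so one cycle earlier. We claim that, for $t=0.8,0.9,\dots,2.1$, one of any $10t-7$ indices other than $0$ and $z$ can be raised to $t$, using only these indices in $J$ and at most $10\cdot2^{10t-8}-1$ cycles.

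For $t=0.8$, take the given index $i$ and consider $t'=-0.1,0,\dots,0.7$ in turn. If $T_i>N_j^{t'+0.11}$, then $i$ is already raised to $t'+0.1$. Otherwise case (A) applies, and one cycle raises it. This takes at most nine cycles.

To pass from $t$ to $t+0.1$, raise one index to $t$ and set it aside. Raise one of the remaining indices to $t$, and apply case (B) to the two. This proves the claim, since all the cycle counts are below $10^5$.

There are 14 indices other than $0$ and $z$, so one of them, say $z'$, can be raised to $2.1$. The index that played the role of 2 in the last cycle now has $T_i\asymp1$. We apply one more cycle to that index, using case (A) with $t=-0.1$. Then we replace $z$ by $z'$ and repeat the procedure. Starting from $z=15$, this defines an infinite sequence of admissible steps. Because of the extra cycle, the index $z$ of a cycle never belongs to the set $J$ of the preceding cycle.

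*2. Interpolation between two transfer steps.* Let $\mathcal C_j$ consist of the triples $Y_1,Y_2,Y_3$ of cycle $j-1$ and the triples $X_0=Y_3,X_1,\dots,X_N$ of cycle $j$. For $j=1$ only the latter occur. We work in the units of cycle $j$.

Let $i\in\{1,2\}$ and $A=A_{0k}$. Since $0,z\notin J$, Lemma 2.3(ii) and Lemma 2.5(i), (iv) give

$$(g_*-g_{Y_i})^T(x_k-x_0)=O(\kappa_{j-1}\sqrt\epsilon\,A),\qquad (g_k-g_*)^T(x_{Y_i}-x_0)=O(\epsilon A).$$

Both quantities are $o(\epsilon+A^2)$. By (2.8), Lemma 2.3(iii) and Lemma 2.5,

$$\underline D(Y_i,X_k)\ge c(\epsilon+A^2),\qquad \|g_k-g_{Y_i}\|^2\le C(\epsilon+A^2).$$

The other pairs in $\mathcal C_j$ are covered directly by those lemmas. So the finite family $\mathcal C_j$ satisfies (2.18) with $L=O(1)$, and $D>0$ for distinct members. Lemma 2.6 gives a uniformly convex interpolant.

All points of $\mathcal C_j$ satisfy $P_z(x-x_0)\in\{0,\sqrt a\}$. We may therefore add to the interpolant the convex function

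$$\frac{2}{\lambda(\lambda^{-1}-1)^2}\,\mathrm{dist}^2\big(P_z(x-x_0),[0,\sqrt a\,]\big)$$

without changing the data. Call the sum $\varphi_j$. Its gradient has Lipschitz constant $O(1)$. For $1\le k<N$, the distance in this formula equals $(\lambda^{-1}-1)\sqrt a$ at the trial point $x_k+s_k/\lambda$. Hence

$$\varphi_j(x_k+s_k/\lambda)\ge f_k-a/\lambda+2a/\lambda>f_k. \tag{2.19}$$

Let $\mathcal C_j^+$ be $\mathcal C_j$ together with the triples of $\varphi_j$ at these trial points.

*3. The limit.* The points of $\mathcal C_j^+$ form a set of diameter $o(\kappa_j)$. Within this family, therefore, the gradients differ by $o(\kappa_j)$ and $D=o(\kappa_j^2)$. Across the transfer step of cycle $j$, the points and gradients differ by $O(\kappa_j)$, and by (2.9) both values of $D$ are $\asymp\kappa_j^2$. Still in the units of cycle $j$, all later families and transfer steps together move the point and the gradient by

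$$O\Big(\sum_{i>j}2^{i-j}\kappa_i\Big)=o(\kappa_j).$$

By (2.8), they contribute $o(\kappa_j^2)$ to $D$. Consequently the triples converge to some $\bar X=(\bar x,\bar g,\bar f)$, and every $U\in\mathcal C_j^+$ satisfies

$$\|x_U-\bar x\|+\|g_U-\bar g\|\le C\kappa_j,\qquad \underline D(U,\bar X)\ge c\kappa_j^2. \tag{2.20}$$

The bound on $M$ gives $\|\bar g\|\ge3/4$.

*4. The function.* Let $\theta>0$ be a small constant, fixed below in terms of the constants in (2.20). In the original units, consider the shells

$$\Omega_j=\{x:\ \theta\,2^{j-1}\kappa_j\le\|x-\bar x\|\le2^{j+1}\kappa_j/\theta\}.$$

For large $N_1$, the inner radius of each shell is more than twice the outer radius of the next. So there is a smooth nondecreasing function $\mu:(0,\infty)\to(0,1/2]$ that equals $2^{-j}$ on the radii of $\Omega_j$ and satisfies $\rho\mu'(\rho)\le C\mu(\rho)$. Define

$$q(x)=\bar f+\bar g^T(x-\bar x)+\int_0^{\|x-\bar x\|}\rho\,\mu(\rho)\,d\rho .$$

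The eigenvalues of its Hessian are $\mu$ and $\mu+\rho\mu'$. Thus $q$ is twice continuously differentiable, and its Hessian is bounded, vanishes at $\bar x$ and is positive definite elsewhere.

In the units of cycle $j$, $q$ agrees on $\Omega_j$ with a quadratic

$$q_j(x)=\bar f+\bar g^T(x-\bar x)+\tfrac12\|x-\bar x\|^2+c_j,\qquad |c_j|\le\theta^2\kappa_j^2.$$

Let $V$ be a triple of $q_j$ at distance $\rho$ from $\bar x$, and let $U\in\mathcal C_j^+$. By (2.8) and (2.20),

$$\underline D(U,V)\ge(c-\theta^2)\kappa_j^2+\tfrac12\rho^2-C\kappa_j\rho .$$

Fix $\theta$ so small that the right side is at least a positive constant times $\kappa_j^2+\rho^2$ whenever

$$\rho\le\theta\kappa_j\quad\text{or}\quad\rho\ge\kappa_j/\theta. \tag{2.21}$$

No point of $\mathcal C_j^+$ lies in the region (2.21), because $x_U=x_V$ would imply $D(U,V)+D(V,U)=0$. The points and gradients of $U$ and $V$ differ by $O(\kappa_j+\rho)$. Hence Lemma 2.6 applies, with $L=O(1)$, to the union of $\mathcal C_j^+$ and all triples of $q_j$ in the region (2.21). Let $\Phi_j$ be the resulting uniformly convex function.

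Convolve $\Phi_j-q_j$ with a smooth symmetric probability density of small support. The result $E_j$ is smooth and supported in the interior of $\Omega_j$. The function $q_j+E_j$ differs by a constant from the convolution of $\Phi_j$, so it has the same convexity and Lipschitz bounds as $\Phi_j$.

As the support of the density shrinks, the errors in the values and gradients at the finitely many points of $\mathcal C_j^+$ tend to zero. We remove these errors by adding to $E_j$ affine functions multiplied by fixed smooth cutoff functions, with disjoint supports inside $\Omega_j$. The corrections tend to zero in the $C^2$ norm. We can therefore arrange that $q_j+E_j$ interpolates $\mathcal C_j^+$ exactly and has a positive definite Hessian of norm $O(1)$.

Return to the original units and put

$$f=q+\sum_{j\ge1}E_j .$$

The supports of the $E_j$ are disjoint and $\|\nabla^2E_j\|=O(2^{-j})$, so the series converges in $C^2$. The Hessian of $f$ is bounded, and it is positive definite except at $\bar x$. Outside a ball, $f$ is a strictly convex quadratic. Thus $f$ satisfies Assumption 1.1, interpolates all the triples, and has gradient $\bar g\ne0$ at $\bar x$.

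*5. The line search.* Every prescribed steplength belongs to $\{1,\lambda,\lambda^2,\dots\}$, and it satisfies (1.4) by (2.7). Since $f$ is convex, the nonnegative steplengths satisfying (1.4) form an interval containing zero. It is therefore enough to show that $\alpha/\lambda$ is rejected whenever $\alpha<1$.

For the steps of Lemma 2.3 this follows from (2.19). Every other step with $\alpha<1$ has $u\ge1-o(1)$. For such a step, convexity and (2.7) give

$$f(x+s/\lambda)\ge f(x+s)+(\lambda^{-1}-1)a(u-1)\ge f(x)-(\delta_1+o(1))a>f(x)-\delta a/\lambda .$$

Hence, once $N_1$ is large enough, the BFGS method with the Armijo line search generates exactly the prescribed sequence. □

## 3 SOME REMARKS

Under Assumption 1.1, the conjugate gradient method of [7] converges with the same line search. This follows from the self-adjusting property in [4], and we recall the short argument. With $p_k=d_k/|g_k^Td_k|$ and $u_k=y_k^Tp_k>0$, relations (2.20) and (2.21) of [7] read

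$$|g_{k+1}^Td_{k+1}|=\frac{\|g_{k+1}\|^2}{u_k},\qquad \|p_{k+1}\|^2=\|p_k\|^2+\frac{u_k(2-u_k)}{\|g_{k+1}\|^2}. \tag{3.1}$$

Suppose that the gradients stay away from zero. Then $\|p_k\|^2=O(k)$. Since $\|p_k\|^2>0$ and the gradients are bounded, $u_k$ is bounded on a set of indices of lower density at least $1/2$. The Armijo line search reduces $f$ by at least a constant times $\min\{|g_k^Td_k|,\|p_k\|^{-2}\}$. These reductions have an infinite sum, which is impossible. So the conjugate gradient method minimizes the function of Theorem 2.1 from every starting point, and the parallel drawn in [7] between the two methods does not extend to strictly convex functions.

The choice of line search matters. For a convex function, the lower inequality of the Goldstein line search implies a condition of the form (1.5), so Powell's theorem covers that line search. The second Armijo-type line search in [7] asks for a decrease proportional to $\|s_k\|^2$. It would eventually reject the first step of case (B) with $t=2$, for which $\|s\|^2\asymp N^{-0.02}$ while the decrease is $O(N^{-1.51})$.

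The same step shows that the Hessian of our function is not Lipschitz continuous. In the units of cycle $j$, the function

$$F(\tau)=f(x+\tau s)-f(x)-\tau g^Ts$$

satisfies $0\le F\le\epsilon=N_j^{-1.51}$ on $[0,1]$ and $F'(1)\asymp N_j^{-0.89}$. If the Hessian were Lipschitz continuous, a one-sided three-point difference formula with spacing $\epsilon^{1/3}$ would give $F'(1)=O(4^j\epsilon^{2/3})$, which is false for large $j$. Theorem 2.1 therefore says nothing about functions with a Lipschitz continuous Hessian.

Finally, the number $N_1$ is very large and the steps are chosen with care, so the example is not a prediction of numerical behavior. The dimension 17 comes from the schedule in the first part of the proof, and we have not determined the smallest dimension in which the method can fail.
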